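# How Much Momentum Can a Lion Carry? An Exact Convergence Criterion for Lion-$\mathcal K$

Claude

*Autonomous unpublished manuscript*

## Abstract

Lion and Muon with decoupled weight decay belong to the Lion-$\mathcal K$ family, in which an average of past gradients is passed through a subgradient of a convex function $\mathcal K$. The main theorem of Chen, Liu, Liang and Liu shows that the Lion-$\mathcal K$ ODE has only stationary accumulation points. It requires a differentiable $\mathcal K$, which excludes Lion and Muon, and one exponential moving average with $\varepsilon\gamma\le1$.

We replace this theorem by a necessary and sufficient criterion that covers every time-invariant linear way of averaging gradients. When the criterion holds, there is an explicit Lyapunov functional for every convex $\mathcal K$, and convex objectives decay exponentially if the average has an exponential tail. When it fails, a smooth objective on $\mathbb R^4$ has a periodic orbit through non-stationary points. In particular, the bound $\varepsilon\gamma\le1$ is sharp. We also show that the stationarity conclusion can fail for Lion itself, but only exceptionally: for every convex $\mathcal K$ and almost every linear perturbation of a smooth objective, each bounded trajectory converges to a single stationary point. This last result extends to the discrete algorithm with stochastic gradients.

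## 1 Introduction

The Lion optimizer was found by program search [2]. Its first theoretical explanation was given in [1], and the same framework was later shown to contain Muon [3]. This paper determines how far that explanation reaches.

**The Lion-$\mathcal K$ Theorem.** Let $f\in C^1(\mathbb R^d)$, let $\mathcal K:\mathbb R^d\to\mathbb R$ be convex, and let $\lambda,\gamma>0$ and $\varepsilon\ge0$. After a constant is absorbed into $f$, the dynamics of [1] are

$$
\dot m_t=-\gamma(\nabla f(x_t)+m_t),\qquad \dot x_t\in\partial\mathcal K(m_t+\varepsilon\dot m_t)-\lambda x_t. \tag{1}
$$

Lion takes $\mathcal K=\|\cdot\|_1$, and Muon takes the nuclear norm. The associated objective is

$$F(x)=f(x)+\lambda^{-1}\mathcal K^*(\lambda x).$$

Theorem 3.1 of [1] assumes that $\mathcal K$ is differentiable and $\varepsilon\gamma\le1$. It proves that $\lambda x_t$ approaches $\operatorname{dom}\mathcal K^*$, and that a function $H(x,m)$ decreases wherever it is finite and $C^1$. If $\nabla\mathcal K^*$ is strictly monotone, it concludes that accumulation points are stationary for $F$.

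**Lion with an Arbitrary Memory.** A *kernel* is a finite signed Borel measure $\rho$ on $[0,\infty)$ of total mass one. Write $(\rho*g)_t=\int g_{t-s}\,\rho(ds)$ and $\hat\rho(z)=\int e^{-zs}\rho(ds)$. We study

$$
\dot x_t=v_t-\lambda x_t,\qquad v_t\in\partial\mathcal K(u_t),\qquad u=-\rho*g,\qquad g_t=\nabla f(x_t)\quad(t\ge0). \tag{2}
$$

The history $(g_t)_{t<0}$ is any bounded Borel function. A *trajectory* is a locally Lipschitz $x$ satisfying (2) for almost every $t\geq 0$. System (1) is the case

$$
\rho=\varepsilon\gamma\,\delta_0+(1-\varepsilon\gamma)\gamma e^{-\gamma s}ds,\qquad \hat\rho(z)=\frac{1+\varepsilon z}{1+z/\gamma}, \tag{3}
$$

with history $g=-m_0$. We call $\rho$ *admissible* if the divided difference

$$
\frac{1/\hat\rho(z)-1/\hat\rho(\lambda)}{z-\lambda}
$$

is the Laplace transform of a finite measure $b\delta_0+p(s)\,ds$, where $b\ge0$ and $p\ge0$ is nonincreasing. Our results are the following.

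i) **[Exact Criterion]** The stationarity conclusion of [1] holds for all smooth $f$ and all differentiable $\mathcal K$ if and only if $\rho$ is admissible. For (1), this means exactly $\varepsilon\gamma\le1$.

ii) **[Nonsmooth $\mathcal K$]** For Lion itself, that conclusion can fail whenever $0\le\varepsilon\gamma<1$. Nevertheless, for every convex $\mathcal K$ and almost every linear perturbation of a smooth $f$, bounded trajectories converge to a single stationary point.

iii) **[Exponential Rate]** For convex $f$, solutions of (1) with $\varepsilon\gamma\le1$ and a feasible start satisfy $F(x_t)-\min F=O(e^{-\min(\lambda,\gamma)t})$. No strong convexity is needed.

| Momentum kernel | Admissible |
|---|---|
| (3) with $0\le\varepsilon\gamma\le1$: Signum, Lion, Muon, Frank–Wolfe | yes |
| (3) with $\varepsilon\gamma>1$ | no |
| Convex mixtures of exponential averages and the current gradient, as in [18, 19] | yes |
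| Power laws $\kappa(1+s)^{-1-\kappa}ds$, $\kappa>0$ | yes |
| Two exponential averages applied in succession | no |
| Uniform sliding window | no |
| Any kernel with a positive delay | no |

*Table 1: Examples of the criterion, verified in Appendix A.*

**What Was Known.** Later analyses of Lion and Muon with weight decay prove convergence to the KKT set for fixed momentum coefficients [3], or bound an averaged Frank–Wolfe gap [4, 5]. In those regimes the momentum moves faster than the iterate. In (1), the two move on the same time scale. For that regime, [6, 7] prove stationarity of cluster points, even for nonsmooth $f$, but without the constraint created by weight decay. Proposition 3.4 shows that this constraint changes the answer. Exponential decay for convex $f$ is known for the Frank–Wolfe flow $\varepsilon\gamma=1$ [8]. It is also known for best-response dynamics [9], which correspond to $\varepsilon=0$ and $\gamma=\lambda$. We know of no earlier characterization of convergent kernels, and no generic point-convergence theorem for (1).

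**Borrowed Ideas.** Our functional is modeled on that of [1]. Lemma 2.1 is a version of the classical convexity inequality for Volterra operators [10]. Positivity of linear filters against monotone maps is the subject of Zames–Falb theory [11, 12], and counterexamples have been built by interpolating a prescribed orbit in [13, 14]. The passage from a maximum principle to a Lévy exponent goes back to Courrège, and the resulting factorization is of the Wiener–Hopf type studied by Vigon [15]. Genericity rests on a lemma of Fu, Pokorný and Rataj [16]. The discrete argument follows the differential inclusion method [17].

**Outline.** Section 2 collects two lemmas. Section 3 states the continuous-time theorem and its converse, and Section 4 treats discrete time. Complete proofs are in Appendix B.

## 2 Preliminaries on Convex Functions and Kernels

The Fenchel–Young gap is

$$G(y,u)=\mathcal K^*(y)+\mathcal K(u)-y^\top u\in[0,\infty].$$

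It is lower semicontinuous. It vanishes exactly when $y\in\partial\mathcal K(u)$, or equivalently $u\in\partial\mathcal K^*(y)$. A point $x$ is *stationary* if $G(\lambda x,-\nabla f(x))=0$. All stationary points belong to

$$Q(f)=\{x:\ -\nabla f(x)\in\operatorname{aff}\partial\mathcal K^*(\lambda x)\},$$

where $\operatorname{aff}$ is the affine hull.

Call a measure $q=b\delta_0+p(s)\,ds$ *monotone* if it is finite, $b\ge0$, and $p\ge0$ is nonincreasing. Write $|q|$ for its mass. Letting $z\to0$ in the definition shows that $\rho$ is admissible exactly when, for some monotone $q$,

$$
\hat\rho(z)\bigl(a+(z-\lambda)\hat q(z)\bigr)=1\quad(\operatorname{Re}z\ge0),\qquad a=1+\lambda|q|. \tag{4}
$$

**Lemma 2.1.** *Let $q$ be monotone and $J:\mathbb R^d\to\mathbb R$ convex. Let $u$ be Borel and bounded on every half-line $(-\infty,T]$, and suppose that $w=q*u$ is locally Lipschitz. If $v$ is measurable and $v_\tau\in\partial J(u_\tau)$ for almost every $\tau\in[s,t]$, then*

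$$(q*J(u))_t-(q*J(u))_s\le\int_s^t v_\tau^\top\dot w_\tau\,d\tau.$$

**Lemma 2.2.** *Suppose (4) holds, $g$ is Borel and bounded on every $(-\infty,T]$, and $u=-\rho*g$. Then $w=q*u$ is locally Lipschitz, and almost everywhere*

$$\dot w=-g-au+\lambda w. \tag{5}$$

Both lemmas are proved in Appendix B.1.

## 3 Main Result: Continuous-Time

Fix a trajectory and any $y^\circ\in\operatorname{dom}\mathcal K^*$. Set $v_t=y^\circ$ for $t<0$, and define

$$
y_t=\int_0^\infty\lambda e^{-\lambda r}v_{t-r}\,dr,\qquad k_t=\int_0^\infty\lambda e^{-\lambda r}\mathcal K^*(v_{t-r})\,dr,
$$

$$
\Gamma_t(z)=k_t+\mathcal K(z)-y_t^\top z=\int_0^\infty\lambda e^{-\lambda r}G(v_{t-r},z)\,dr.
$$

Nonnegativity of $G$ and Jensen's inequality give

$$
\Gamma_t(z)\ge e^{-\lambda(t-s)}\Gamma_s(z)\ge e^{-\lambda(t-s)}G(y_s,z)\qquad(s\le t). \tag{6}
$$

Our Lyapunov functional is

$$
H_t=f(x_t)+\frac{k_t}{\lambda}+\int\Gamma_t(u_{t-s})\,q(ds). \tag{7}
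$$

It is finite even if $\lambda x_t$ never enters $\operatorname{dom}\mathcal K^*$.

**Theorem 3.1.** *Let $f\in C^1$, let $\mathcal K:\mathbb R^d\to\mathbb R$ be convex, and let $\rho$ be admissible. Every trajectory of (2) has the following properties.*

1) **[Phase 1]** *For $0\le s\le t$,*

$$\operatorname{dist}(\lambda x_t,\operatorname{dom}\mathcal K^*)\le e^{-\lambda(t-s)}\operatorname{dist}(\lambda x_s,\operatorname{dom}\mathcal K^*).$$

2) **[Phase 2]** *For $0\le s\le t$,*

$$
H_t-H_s\le-a\int_s^t\Gamma_\tau(u_\tau)\,d\tau+\int_s^te^{-\lambda\tau}\nabla f(x_\tau)^\top(y^\circ-\lambda x_0)\,d\tau. \tag{8}
$$

*If $\lambda x_0\in\operatorname{dom}\mathcal K^*$, take $y^\circ=\lambda x_0$. Then $y_t=\lambda x_t$, $H_t\ge F(x_t)$, and $H_t$ is nonincreasing.*

3) **[Stationarity]** *If $\mathcal K$ is differentiable and $x$ is bounded, every accumulation point of $x$ is stationary.*

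4) **[Point Convergence]** *If $Q(f)$ is countable and $x$ is bounded, then $x_t$ converges to a stationary point. Moreover, for every $f_0$ with locally Lipschitz gradient, $Q(f_0+c^\top(\cdot))$ is countable for Lebesgue-almost every $c\in\mathbb R^d$.*

5) **[Convex Rate]** *Suppose $f$ is convex, $x^*$ minimizes $F$, and $\lambda x_0\in\operatorname{dom}\mathcal K^*$. Let $0<\mu\le\lambda$ satisfy $\int e^{\mu's}\rho(ds)<\infty$ for all $\mu'<\mu$. Then*

$$
F(x_t)-F(x^*)\le e^{-\mu t}\Bigl(F(x_0)-F(x^*)+\frac{R_0}{\mu}\Bigr),\qquad R_0=\sup_{s<0}G(\lambda x^*,u_s).
$$

The exceptional set in part 4 depends on neither the kernel nor the initial condition.

When $\mathcal K$ is Lipschitz, as for Lion and Muon, $v$ is bounded and hence every trajectory is bounded. Trajectories then exist for all time: on successive intervals, apply the Kakutani–Fan theorem to the map sending $v$ to the selections of $\partial\mathcal K(u)$, in the weak topology of $L^2$. They need not be unique, and the theorem covers all of them.

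*Proof Sketch.* Lemma 2.1 bounds the change of the memory term in (7), and (5) cancels the cross terms. This gives (8). By (6), every limit of time shifts of a bounded trajectory satisfies $\lambda x_s\in\partial\mathcal K(u_t)$ for all $s\le t$. If $\mathcal K$ is differentiable, such a limit is constant. In general it can move only inside $Q(f)$, which is generically countable. See Appendices B.2–B.5. $\square$

The next theorem shows that admissibility cannot be weakened. Let $\ell$ be either $|\cdot|$ or the Huber function with derivative $\ell'(u)=\operatorname{clip}(u,-1,1)$.

**Theorem 3.2.** *Let $\rho$ be a kernel that is not admissible, and let $\mathcal K(u)=\sum_{i=1}^4\ell(u_i)$ on $\mathbb R^4$. There are a compactly supported $f$ with Lipschitz gradient and a periodic trajectory of (2) such that:*

- *$\|\lambda x_t\|_\infty<1$ for all $t$;*
- *$\inf_tG(\lambda x_t,u_t)>0$;*
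- *the orbit contains non-stationary points.*

*Proof Sketch.* A gradient field does zero net work around a closed curve. If every periodic scalar input does nonnegative work, then a linear operator built from $\rho$ obeys a maximum principle. The Lévy–Khintchine formula and causality then force (4). So a non-admissible kernel has an input with negative work. We cancel this work in a second coordinate, use two more coordinates to make the curve simple, and extend the prescribed gradients to a function $f$. See Appendices B.6–B.7. $\square$

**Corollary 3.3.** *For a kernel $\rho$, the following are equivalent.*

(a) *$\rho$ is admissible.*

(b) *For every $d$, every differentiable convex $\mathcal K$ and every $f$ with Lipschitz gradient, bounded trajectories have only stationary accumulation points.*

(c) *For $\mathcal K=\|\cdot\|_1$, every $d$ and every $f$ with Lipschitz gradient, each trajectory with $\|\lambda x_0\|_\infty\le1$ satisfies $\int_0^\infty G(\lambda x_t,u_t)\,dt<\infty$.*

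*For the kernel (3), these statements hold exactly when $\varepsilon\gamma\le1$.*

*Proof.* Parts 2 and 3 of Theorem 3.1, together with (6), show that (a) implies (b) and (c). Theorem 3.2 gives both converses. The last assertion is checked in Appendix A. $\square$

The exceptional set in part 4 is also unavoidable.

**Proposition 3.4.** *Let $0\le\varepsilon\gamma<1$ and $\mathcal K=\|\cdot\|_1$ on $\mathbb R^3$. There are $f\in C^2$ and a feasible solution of (1) with a non-stationary accumulation point. Along this solution, the argument of each sign function vanishes only at isolated times.*

### 3.1 Connection with Existing Algorithms

**The Original Lyapunov Function.** For (3) with $\varepsilon>0$, the measure $q$ is an exponential density of mean $\varepsilon$ multiplied by

$$|q|=\frac{1-\varepsilon\gamma}{\gamma(1+\varepsilon\lambda)},$$

and $m=(q*u)/|q|$ when $|q|>0$. For a feasible start, moving the averages in (7) inside $\mathcal K$ and $\mathcal K^*$ gives $F(x)+|q|\,G(\lambda x,m)$. This is the function of [1] divided by $\gamma$. Its coefficient is therefore determined by the divided difference of $1/\hat\rho$.

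**The Threshold $\varepsilon\gamma=1$.** For (3), any history determines a solution of (1) through $m_t=-\int_0^\infty\gamma e^{-\gamma s}g_{t-s}\,ds$. Thus Theorem 3.2 gives a periodic orbit of the original finite-dimensional system whenever $\varepsilon\gamma>1$. With the Huber choice, all the other hypotheses of [1, Theorem 3.1] hold along this orbit.

**Lion and Muon on Convex Losses.** For (1), part 5 applies with $\mu=\min(\lambda,\gamma)$ and $R_0=G(\lambda x^*,m_0)$. If $\mathcal K$ is a norm and $m_0=0$, then $R_0=0$, so

$$f(x_t)-f(x^*)\le e^{-\min(\lambda,\gamma)t}\bigl(f(x_0)-f(x^*)\bigr).$$

## 4 Discrete Time Analysis

Consider Lion-$\mathcal K$ with step sizes $\eta_n>0$ and gradient estimates $g_n=\nabla f(x_n)+\xi_n$:

$$
\begin{aligned}
u_n&=(1-\theta_n)m_n-\theta_ng_n,\\
m_{n+1}&=(1-\gamma\eta_n)m_n-\gamma\eta_ng_n,\\
x_{n+1}&=x_n+\eta_n(v_n-\lambda x_n),\qquad v_n\in\partial\mathcal K(u_n).
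\end{aligned}\tag{9}
$$

In the usual notation, $\beta_1=1-\theta_n$ and $\beta_2=1-\gamma\eta_n$.

**Theorem 4.1.** *Let $\mathcal K$ be convex and Lipschitz, and let $f\in C^1$ have countable $Q(f)$. Assume that*

$$
\eta_n\to0,\qquad \sum_n\eta_n=\infty,\qquad \theta_n\to\theta\in[0,1],\qquad \sum_n\eta_n\xi_n\text{ converges},\qquad \theta_n\xi_n\to0.
$$

*Then, from any initialization, $x_n$ converges to a stationary point of $F$.*

With exact gradients, this allows every fixed $\beta_1\in[0,1]$. Suppose instead that $(\xi_n)$ is a martingale difference sequence with bounded variance. The two noise conditions then hold almost surely if $\sum_n(\eta_n^2+\theta_n^2)<\infty$, by martingale convergence and the bound $\mathbb E\sum_n\|\theta_n\xi_n\|^2<\infty$. Hence, for almost every linear perturbation of a smooth loss, Lion and Muon with these schedules converge almost surely to one KKT point, using one sample per step. The proof is in Appendix B.9.

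## 5 Discussion

The Lyapunov function of [1] was found by working backwards from monotonicity inequalities. Formula (7) computes one directly from the kernel, and Theorem 3.2 shows that no other argument could prove convergence for more kernels.

The converse is a worst-case statement. It does not assert that the periodic orbit attracts nearby trajectories, or that a non-admissible kernel fails on convex losses. Theorem 4.1 is asymptotic and gives no iteration complexity. These questions remain open here.

## References

[1] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. ICLR, 2024.

[2] X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.

[3] L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054.

[4] Y. Dong, H. Li, Z. Lin. Convergence rate analysis of LION. arXiv:2411.07724.

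[5] M.-E. Sfyraki, J.-K. Wang. Lions and Muons: Optimization via stochastic Frank-Wolfe under heavy-tailed noise. ICML, 2026.

[6] N. Xiao, X. Hu, K.-C. Toh. Convergence guarantees for stochastic subgradient methods in nonsmooth nonconvex optimization. arXiv:2307.10053.

[7] L. Lai, T. Lin, J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677.

[8] A. Wilson, B. Recht, M. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635.

[9] J. Hofbauer, S. Sorin. Best response dynamics for continuous zero-sum games. DCDS-B, 2006.

[10] G. Gripenberg, S.-O. Londen, O. Staffans. *Volterra Integral and Functional Equations*. 1990.

[11] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[12] J. Willems, R. Brockett. Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Automat. Control, 1968.

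[13] A. Kharitenko, C. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

[14] B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. IEEE Control Syst. Lett., 2023.

[15] V. Vigon. *Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf*. Thesis, INSA Rouen, 2002.

[16] J. Fu, D. Pokorný, J. Rataj. Kinematic formulas for sets defined by differences of convex functions. Adv. Math., 2017. arXiv:1505.03388.

[17] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control Optim., 2005.

[18] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum. ICLR, 2019.

[19] M. Pagliardini, P. Ablin, D. Grangier. The AdEMAMix optimizer. ICLR, 2025.

[20] R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*. 2nd ed., 2012.

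[21] H. Brezis. *Opérateurs maximaux monotones*. 1973.

[22] H. Federer. *Geometric Measure Theory*. 1969.

[23] D. Widder. *The Laplace Transform*. 1941.

[24] V. Vladimirov. *Methods of the Theory of Generalized Functions*. 2002.

[25] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. 1970.

## Appendix A. Examples of Kernels

**One Exponential Average.** For (3), the divided difference is

$$\frac{1/\gamma-\varepsilon}{(1+\varepsilon\lambda)(1+\varepsilon z)}.$$

If $\varepsilon\gamma\le1$, this is the transform of a nonnegative multiple of an exponential density, or of $\delta_0$ when $\varepsilon=0$. If $\varepsilon\gamma>1$, it is negative for $z>0$.

**Mixtures.** Let $\hat\rho(z)=\theta+\int\frac{\gamma}{z+\gamma}\,\pi(d\gamma)$, where $\theta\ge0$, $\pi$ is a positive measure on $(0,\infty)$, and $\theta+|\pi|=1$. This is a Stieltjes function, so its reciprocal is a complete Bernstein function [20, Chapters 6–7]:

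$$
\frac1{\hat\rho(z)}=1+bz+\int\frac{z}{z+\tau}\,\sigma(d\tau),\qquad b\ge0,\quad\sigma\ge0,\quad\int\frac{\sigma(d\tau)}{1+\tau}<\infty.
$$

The divided difference is the transform of $b\delta_0+p(s)\,ds$ with

$$p(s)=\int\frac{\tau e^{-\tau s}}{\lambda+\tau}\,\sigma(d\tau).$$

This function is nonincreasing and integrable. The power laws in Table 1 are completely monotone, so they are such mixtures.

**Non-Admissible Kernels.** By (4), an admissible kernel has $1/\hat\rho(z)=O(z)$ as $z\to+\infty$, and $\hat\rho$ has no imaginary zero. Two successive averages give quadratic growth, and a delay gives at least exponential growth. A uniform window of length $\tau$ has $\hat\rho(2\pi i/\tau)=0$.

## Appendix B. Proofs

### B.1 The Two Preliminary Lemmas

*Proof of Lemma 2.1.* Write $p(s)=\nu((s,\infty))$ almost everywhere, with $\nu\ge0$ and $\int s\,\nu(ds)<\infty$. Put $\Phi=q*J(u)$. For $h\in C^1$ with $h$ and $\dot h$ bounded on left half-lines, Fubini's theorem gives

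$$\frac d{dt}(q*h)_t=b\dot h_t+\int(h_t-h_{t-s})\,\nu(ds).$$

Suppose first that $J\in C^1$, and replace $u$ by a mollification in time. Convexity gives $J(u_t)-J(u_{t-s})\le\nabla J(u_t)^\top(u_t-u_{t-s})$. Hence $\dot\Phi\le\nabla J(u)^\top\dot w$.

Integrate this inequality and remove the mollification. The mollified $u$ and $\dot w$ converge almost everywhere and boundedly on the relevant sets. If $b>0$, then $u=(w-p*u)/b$ is continuous, so its mollifications converge everywhere. In either case $\Phi$ converges at every time. This proves the lemma for $J\in C^1$.

For general $J$, fix $c\in\mathbb Q^d$ and define

$$J_\eta(z)=\min_{z'}\Bigl\{J(z')+c^\top(z-z')+\frac{\|z-z'\|^2}{2\eta}\Bigr\}.$$

These functions are convex and $C^1$, and they converge locally uniformly to $J$ as $\eta\downarrow0$. Their gradients are locally bounded uniformly in $\eta$. They converge pointwise to $\Pi_c(z)$, the projection of $c$ onto $\partial J(z)$ [21, Proposition 2.6]. Therefore $\Phi_t-\int^t\Pi_c(u_\tau)^\top\dot w_\tau\,d\tau$ is nonincreasing.

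It follows that $\Phi$ is differentiable almost everywhere and $\Phi_t-\Phi_s\le\int_s^t\dot\Phi$. Outside one null set of times, $\dot\Phi_\tau\le\Pi_c(u_\tau)^\top\dot w_\tau$ for all rational $c$. By continuity in $c$, this holds for all $c\in\mathbb R^d$. Take $c=v_\tau$. $\square$

*Proof of Lemma 2.2.* Identity (4) says that the distributional derivative of $q*\rho$ is the finite measure $\delta_0-a\rho+\lambda\,q*\rho$. In particular, $q*\rho$ has an integrable density, so $w=-(q*\rho)*g$ is continuous. Convolving the identity with $-g$ gives (5) in distributions. Its right side is locally bounded, so $w$ is locally Lipschitz. $\square$

### B.2 Phases 1 and 2

The functions $v$ and $\mathcal K^*(v)=v^\top u-\mathcal K(u)$ are locally bounded. Integrating (2) gives

$$\lambda x_t=e^{-\lambda(t-s)}\lambda x_s+(1-e^{-\lambda(t-s)})z,$$

where $z$ is a weighted average of $v$ on $[s,t]$. By Jensen's inequality, $z\in\operatorname{dom}\mathcal K^*$. Distance to a convex set is a convex function, which proves part 1, as in [1].

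For part 2, we have

$$\dot y=\lambda(v-y),\qquad\dot k=\lambda(\mathcal K^*(v)-k),\qquad y_t-\lambda x_t=e^{-\lambda t}(y^\circ-\lambda x_0).$$

Expanding (7) gives

$$H=f(x)+\frac a\lambda k+q*\mathcal K(u)-y^\top w.$$

By Lemma 2.1, $H_t-H_s$ is at most the integral over $[s,t]$ of

$$
\begin{aligned}
&g^\top(v-\lambda x)+a(\mathcal K^*(v)-k)+(v-y)^\top\dot w-\lambda(v-y)^\top w\\
&\quad=g^\top(y-\lambda x)+(v-y)^\top(g+\dot w-\lambda w)+a(\mathcal K^*(v)-k)\\
&\quad=g^\top(y-\lambda x)-a(v-y)^\top u+a\bigl(v^\top u-\mathcal K(u)-k\bigr)\\
&\quad=g^\top(y-\lambda x)-a\bigl(k+\mathcal K(u)-y^\top u\bigr).
\end{aligned}
$$

The third line uses (5). This proves (8). The remaining claims follow from $k_t\ge\mathcal K^*(y_t)$ and $\Gamma_t\ge0$. $\square$

### B.3 Stationarity and Point Convergence

**Lemma B.1.** *Let $\rho$ be admissible, let $x:(-\infty,0]\to\mathbb R^d$ be bounded and continuous, and put $u=-\rho*\nabla f(x)$. Suppose that*

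$$G(\lambda x_s,u_t)=0\qquad\text{for all }s\le t\le0. \tag{10}$$

*If $\mathcal K$ is differentiable or $Q(f)$ is countable, then $x$ is constant and its value is stationary.*

*Proof.* If $x$ is constant, then $u=-\nabla f(x)$, and (10) is stationarity. If $\mathcal K$ is differentiable, then $\lambda x_s=\nabla\mathcal K(u_0)$ for all $s$. It remains to prove constancy when $Q(f)$ is countable. We use two facts.

First, $u$ is continuous, so (5) holds everywhere and reads

$$-\nabla f(x_t)=u_t+\dot w_t+\lambda\int(u_t-u_{t-s})\,q(ds).$$

Computing $\dot w_t$ as a left derivative shows that the right side lies in $\operatorname{aff}\{u_s:s\le t\}$. Consequently,

$$G(\lambda x_t,u_s)=0\ \text{ for all }s\le t\quad\Longrightarrow\quad x_t\in Q(f). \tag{11}$$

Second, let $\mathcal A_t=\operatorname{aff}\{\lambda x_s:s\le t\}$. We claim that

$$s\le t,\quad\mathcal A_s=\mathcal A_t\quad\Longrightarrow\quad G(\lambda x_t,u_s)=0. \tag{12}$$

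Indeed, the affine function $z\mapsto\mathcal K(u_s)-\mathcal K(u_t)-z^\top(u_s-u_t)$ equals $G(z,u_s)-G(z,u_t)$ on $\operatorname{dom}\mathcal K^*$. By (10), it vanishes at $\lambda x_\tau$ for every $\tau\le s$. It therefore vanishes on $\mathcal A_s$, which contains $\lambda x_t$. Since $G(\lambda x_t,u_t)=0$, claim (12) follows.

The spaces $\mathcal A_t$ are nested, so they take finitely many values. In particular, they are constant on some $(-\infty,t_0]$. By (11) and (12), $x$ lies in $Q(f)$ on this half-line. A continuous path in a countable set is constant.

Let $t_1\le0$ be maximal such that $x$ is constant on $(-\infty,t_1]$. Then $u$ is constant there too. If $t_1<0$, the spaces $\mathcal A_t$ are constant on some $(t_1,t_2]$. For $t$ in this interval, (12) gives $G(\lambda x_t,u_s)=0$ whenever $t_1<s\le t$. Continuity extends this to $s=t_1$, and constancy of $u$ extends it to all $s\le t_1$. By (11), $x$ lies in $Q(f)$ on $(t_1,t_2]$, so it is constant on $(-\infty,t_2]$. This contradicts maximality. $\square$

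*Proof of part 3 and the first assertion of part 4.* If $x$ is bounded, so are $g,u,v,y,k$ and $H$, and $x$ is Lipschitz. The last term of (8) is integrable on $[0,\infty)$, so

$$\int_0^\infty\Gamma_t(u_t)\,dt<\infty.$$

Take any $t_j\to\infty$. Along a subsequence, $x_{t_j+t}\to\bar x_t$ locally uniformly for $t\in\mathbb R$. Then $y_{t_j+t}\to\lambda\bar x_t$, and dominated convergence gives $u_{t_j+t}\to\bar u_t$, where $\bar u=-\rho*\nabla f(\bar x)$.

Fix $r\ge0$. By (6), $t\mapsto G(y_{t-r},u_t)$ is integrable at infinity. Fatou's lemma and lower semicontinuity give $G(\lambda\bar x_{t-r},\bar u_t)=0$ for almost every $t$. This holds for every $t$, because the zero set of $G$ is closed and both functions are continuous. Lemma B.1 shows that $\bar x_0$ is stationary.

Finally, the accumulation set of a bounded continuous curve is connected. If it is contained in the countable set $Q(f)$, it is a single point. $\square$

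### B.4 Countability for Almost Every Perturbation

We use the following result [16, Lemma 3.2]. For compact convex sets $A,B\subset\mathbb R^{d+1}$, the set

$$
\Sigma_{A,B}=\{(z-z',n):\ n\text{ is an outer unit normal to }A\text{ at }z\text{ and to }B\text{ at }z'\}
$$

has finite $d$-dimensional upper Minkowski content. In particular, its Hausdorff measure $\mathcal H^d$ is finite.

Let $S=\{(y,\xi):\xi\in\operatorname{aff}\partial\mathcal K^*(y)\}$. For $(y,\xi)\in S$, choose $u_2$ in the relative interior of $\partial\mathcal K^*(y)$. For a large integer $j$, the point $u_1=u_2+(\xi-u_2)/(1+j)$ also belongs to $\partial\mathcal K^*(y)$, and $\xi=(1+j)u_1-ju_2$.

The vector $n(y)=(y,-1)/\sqrt{1+\|y\|^2}$ is an outer normal to $\operatorname{epi}\mathcal K$ at both points $(u_i,\mathcal K(u_i))$. Let $C_R$ be the intersection of $\operatorname{epi}\mathcal K$ with the closed ball of integer radius $R$. For large $R$, the pair $(y,\xi)$ is obtained from a point of $\Sigma_{(1+j)C_R,\,jC_R}$ by dropping the last coordinate of $z-z'$ and inverting $y\mapsto n(y)$. This operation is locally Lipschitz. Hence $S$ has $\sigma$-finite $\mathcal H^d$ measure.

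Eilenberg's inequality [22, 2.10.25] implies that a Lipschitz map from a set of finite $\mathcal H^d$ measure into $\mathbb R^d$ has finite fibers over almost every point. Apply it to countably many bounded pieces of $S$ and the locally Lipschitz map

$$(y,\xi)\mapsto-\nabla f_0(y/\lambda)-\xi.$$

For almost every $c$, the fiber over $c$ is countable. Its image under $(y,\xi)\mapsto y/\lambda$ is $Q(f_0+c^\top(\cdot))$. $\square$

### B.5 The Convex Rate

Put $\tilde q=q+\lambda q((s,\infty))\,ds$. Then (4) becomes

$$1/\hat\rho(z)=1+z\hat{\tilde q}(z)\qquad(z>0).$$

Away from its atom at zero, $\tilde q$ has a nonincreasing density. Thus $1/\hat\rho$ is a Bernstein function, $\hat\rho$ is completely monotone, and $\rho\ge0$ [20, Chapter 3].

By hypothesis, $\hat\rho$ is analytic and positive along $(-\mu,\infty)$. Hence $(1/\hat\rho(z)-1)/z$ is analytic along this interval. The abscissa of convergence of the Laplace transform of a positive measure is a singular point [23, Chapter II, Theorem 5b], so $\hat{\tilde q}$ converges on $(-\mu,\infty)$. For $0<\mu'<\mu$, we obtain $1-\mu'\hat{\tilde q}(-\mu')=1/\hat\rho(-\mu')>0$. Letting $\mu'\uparrow\mu$ gives

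$$\mu\int e^{\mu s}\,\tilde q(ds)\le1. \tag{13}$$

In particular, $\tilde q$ is a monotone measure. The proof of Lemma 2.2 shows that $\tilde q*u$ is locally Lipschitz with derivative $-g-u$.

Let $y^*=\lambda x^*$, $J=G(y^*,\cdot)\ge0$ and $\Psi=\tilde q*J(u)$. Since $v-y^*\in\partial J(u)$, Lemma 2.1 gives the inequality of measures

$$d\Psi\le-(v-y^*)^\top(g+u)\,dt.$$

Take $y^\circ=\lambda x_0$ and set $E=f(x)+k/\lambda-F(x^*)$. Then $E\ge F(x)-F(x^*)\ge0$, with equality in the first inequality at $t=0$. Convexity of $f$ gives

$$
\dot E+\lambda E\le g^\top(v-y^*)+\mathcal K^*(v)-\mathcal K^*(y^*)=(g+u)^\top(v-y^*)-J(u).
$$

Adding the two inequalities and using $\mu\le\lambda$, we get

$$e^{\mu T}(E_T+\Psi_T)\le E_0+\Psi_0+\int_0^Te^{\mu t}\bigl(\mu\Psi_t-J(u_t)\bigr)\,dt.$$

By Fubini's theorem and (13),

$$
\begin{aligned}
\mu\int_0^Te^{\mu t}\Psi_t\,dt
&=\mu\int e^{\mu s}\int_{-s}^{T-s}e^{\mu\tau}J(u_\tau)\,d\tau\,\tilde q(ds)\\
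&\le\int_0^Te^{\mu\tau}J(u_\tau)\,d\tau+R_0\bigl(1/\mu-|\tilde q|\bigr).
\end{aligned}
$$

Also $\Psi_0\le R_0|\tilde q|$, since $u$ is continuous if $b>0$. As $\Psi_T\ge0$, we conclude that $e^{\mu T}E_T\le E_0+R_0/\mu$. This completes the proof of Theorem 3.1. $\square$

### B.6 Nonnegative Work Forces Admissibility

Let $\rho$ be any kernel. An *input* is a real periodic trigonometric polynomial $h$, of any period. Let $X$ be the periodic solution of

$$\dot X=\ell'(\rho*h)-\lambda X,$$

with the convention $\operatorname{sign}0=0$. Writing $\langle\cdot\rangle$ for the mean over a period, define the *work* $W_\ell(h)=\langle h\dot X\rangle$. Since $\lambda X$ is the exponential average of $\ell'(\rho*h)$,

$$
W_\ell(h)=\bigl\langle(Nh)\,\ell'(\rho*h)\bigr\rangle,\qquad (Nh)_t=h_t-\int_0^\infty\lambda e^{-\lambda r}h_{t+r}\,dr. \tag{14}
$$

For imaginary $z$, the operator $N$ multiplies $e^{zt}$ by $z/(z-\lambda)$. Define

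$$
\psi(z)=\frac{z}{(z-\lambda)\hat\rho(z)},\qquad\Theta(z)=\hat\rho(z)+\lambda\,\frac{1-\hat\rho(z)}{z}.
$$

For imaginary $z\ne0$ with $\hat\rho(z)\ne0$, we have $\operatorname{Re}\Theta(z)=\operatorname{Re}(1/\psi(z))$. At an imaginary zero of $\hat\rho$, we have $\operatorname{Re}\Theta=0$.

The function $\Theta$ is analytic for $\operatorname{Re}z>0$ and continuous on the closed half-plane except at zero. It is bounded for $|z|\ge1$ and is $o(1/|z|)$ near zero. Apply the Phragmén–Lindelöf principle in the variable $1/z$:

**(PL)** If $\operatorname{Re}\Theta\ge0$ on $i\mathbb R\setminus\{0\}$, the same holds in the right half-plane. The corresponding statement with $\le0$ also holds.

**Lemma B.2.** *If $W_{|\cdot|}(h)\ge0$ for every input $h$, then $\rho$ is admissible.*

*Proof.* **Step 1: a maximum principle.** We show that $(Nh)_0\ge0$ whenever $\rho*h$ attains its maximum at zero.

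Choose $\omega>0$ such that $2\pi/\omega$ is a period of $h$ and $\hat\rho(i\omega)\ne0$. This is possible because $\hat\rho(0)=1$. Add to $h$ an input whose image under $\rho$ is $\eta\cos\omega t$, with $\eta>0$. The perturbed function $u=\rho*h$ has a unique maximum modulo this period.

For a constant $c$, we have $Nc=0$ and $\rho*c=c$. Also $\langle Nh\rangle=0$, and the level sets of $u$ are null. Thus

$$0\le W_{|\cdot|}(h-c)=2\bigl\langle\mathbf 1_{\{u>c\}}Nh\bigr\rangle.$$

As $c\uparrow\max u$, these sets shrink to zero modulo the period, so $(Nh)_0\ge0$. Now let $\eta\downarrow0$.

**Step 2: a Lévy exponent.** If $\hat\rho(i\omega)=0$ for some $\omega\neq0$, Step 1 applies to sinusoids of frequency $\omega$ with every phase. This is impossible, because $N$ does not annihilate them. Hence $\omega\mapsto\psi(i\omega)$ is continuous and Hermitian, and it vanishes at zero.

Take rational $\omega_j$ and complex $c_j$ with $\sum_jc_j=0$. The function $-|\sum_jc_je^{i\omega_jt}|^2$ equals $\rho*h$ for an input $h$, and it is maximal at zero. Step 1 gives

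$$\sum_{j,l}c_j\bar c_l\,\psi\bigl(i(\omega_j-\omega_l)\bigr)\le0.$$

By continuity, this holds for all real frequencies. So $\psi$ is negative definite, and the Lévy–Khintchine theorem [20, Chapter 4] gives, for $z\in i\mathbb R$,

$$
\psi(z)=c_1z-c_2z^2+\int_{\mathbb R\setminus\{0\}}\bigl(1-e^{-zs}-zs\mathbf 1_{\{|s|\le1\}}\bigr)\Lambda(ds). \tag{15}
$$

Here $c_1\in\mathbb R$, $c_2\ge0$, $\Lambda\ge0$ and $\int\min(1,s^2)\,\Lambda(ds)<\infty$. In particular, $\operatorname{Re}\psi\ge0$ on $i\mathbb R$.

**Step 3: a bound on $1/\hat\rho$.** By (PL), $\operatorname{Re}\Theta\ge0$ in the right half-plane. Also $\Theta(\lambda)=1$. With $\zeta=(z-\lambda)/(z+\lambda)$, the Schwarz lemma gives

$$\frac{1-\Theta}{1+\Theta}=\zeta B,$$

where $B$ is analytic and $|B|\le1$. Substituting the definition of $\Theta$ yields

$$\hat\rho\,(1+\zeta B)=1-B.$$

Since $\hat\rho\not\equiv0$, the maximum modulus principle shows that $B$ never equals $1$. Hence $\hat\rho$ has no zero in the half-plane. The function $1/(1-B)$ has positive real part, so the Herglotz representation bounds it by $C/(1-|\zeta|^2)$. Thus $\varphi=1/\hat\rho$ is continuous on the closed half-plane and satisfies

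$$|\varphi(z)|\le C'\,\frac{|z+\lambda|^2}{\operatorname{Re}z}.$$

An analytic function bounded by $C(1+|z|)^n/\operatorname{Re}z$ is the Laplace transform of a tempered distribution supported in $[0,\infty)$, and its boundary value is the Fourier transform of that distribution [24]. We apply this to $z\varphi(z)$.

**Step 4: identifying $q$.** Let $M$ be the tempered distribution with Fourier transform $\psi(i\omega)$. By (15), $M=-\Lambda$ away from zero. Since $(z-\lambda)\psi=z\varphi$ on $i\mathbb R$, Step 3 shows that $M'-\lambda M=0$ on $(-\infty,0)$. There we must have $\Lambda(ds)=a\lambda e^{\lambda s}ds$ for some $a\ge0$.

Let $\nu=\Lambda|_{(0,\infty)}$. Integrating the negative half-line in (15) gives $\psi(z)=az/(z-\lambda)+\chi(z)$, where

$$\chi(z)=c_3z-c_2z^2+\int_0^\infty\bigl(1-e^{-zs}-zs\mathbf 1_{\{s\le1\}}\bigr)\nu(ds)$$

for some real $c_3$. Therefore

$$z(\varphi(z)-a)=(z-\lambda)\chi(z) \tag{16}$$

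on $i\mathbb R$. Both sides are analytic in the right half-plane and continuous up to its boundary. By reflection, (16) holds throughout that half-plane.

On $[0,\infty)$, the function $\varphi$ is real and nonzero, and $\varphi(0)=1$. So it is positive there, and (16) shows that $\chi$ is bounded below as $z\to+\infty$. Since $\chi$ is concave on $(0,\infty)$, it must be nondecreasing. Letting $z\to+\infty$ in $\chi'(z)\ge0$ gives

$$c_2=0,\qquad b:=c_3-\int_{(0,1]}s\,\nu(ds)\ge0.$$

Thus $\chi(z)=z\hat q(z)$ for $q=b\delta_0+\nu((s,\infty))\,ds$, and (16) becomes $\varphi=a+(z-\lambda)\hat q$. Finally, letting $z\downarrow0$ gives $|q|=(a-1)/\lambda<\infty$. This is (4). $\square$

### B.7 Construction of the Periodic Orbit

Suppose $\rho$ is not admissible. We prove Theorem 3.2 by choosing four inputs.

**Negative work.** Lemma B.2 provides an input $h$ with $W_{|\cdot|}(h)<0$. For the Huber function, (14) gives $W_\ell(Ah)/A\to W_{|\cdot|}(h)$ as $A\to\infty$. For either choice of $\ell$, we can therefore fix $h^1$ with $W_\ell(h^1)<0$.

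**Positive work.** Since $\Theta(\lambda)=1$, statement (PL) shows that $\operatorname{Re}\Theta(i\omega_2)>0$ for some $\omega_2\neq0$. By symmetry and continuity, we may take $\omega_2>0$ commensurable with the frequencies of $h^1$. Then $\hat\rho(i\omega_2)\ne0$ and $\operatorname{Re}\psi(i\omega_2)>0$. Choose $h^2$ with $\rho*h^2=A\cos\omega_2t$. By (14),

$$W_\ell(h^2)=\operatorname{Re}\psi(i\omega_2)\,\bigl\langle A\cos\omega_2t\;\ell'(A\cos\omega_2t)\bigr\rangle.$$

This takes every positive value as $A$ ranges over $(0,\infty)$.

**A clock.** Choose a common period $P=2\pi/\omega$ so large that $\hat\rho(i\omega)\ne0$. Define $h^3,h^4$ by

$$\rho*h^3=\delta\cos\omega t,\qquad\rho*h^4=\delta\sin\omega t.$$

Their work is $O(\delta)$. Fix $\delta\in(0,1)$ so that inputs 1, 3 and 4 have negative total work. Then choose $A$ so that the total work of all four is zero.

Let $h=(h^1,\dots,h^4)$, and let $x=(X^1,\dots,X^4)$ be the periodic response. We have

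$$\int_0^Ph_t^\top\dot x_t\,dt=0. \tag{17}$$

Each $\ell'(\rho*h^i)$ is bounded by one and is not almost everywhere constant. Hence $\max_t\|\lambda x_t\|_\infty<1$.

**The curve is simple.** We claim that $x$ is a bi-Lipschitz embedding of $\mathbb R/P\mathbb Z$. In the Huber case, $(X^3,X^4)$ traverses a circle once at constant speed.

In the sign case, put $Y=X^4$. Then $Y_{t+P/2}=-Y_t$ and $X^3_t=Y_{t+P/4}$. On $[0,P/2]$, the function $Y$ increases with slope bounded away from zero. Divide the period into four quarters. On any two adjacent quarters, one of $X^3,X^4$ is monotone with slope bounded away from zero. This gives the local bi-Lipschitz bound. By symmetry, a coincidence between opposite quarters would give $s,s'\in[0,P/4]$ with

$$Y_s+Y_{s'}=0=Y_{s+P/4}+Y_{s'+P/4}.$$

This contradicts strict monotonicity. Injectivity and compactness prove the claim.

**The objective.** On the curve, prescribe

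$$f(x_t)=-\int_0^th_\tau^\top\dot x_\tau\,d\tau,\qquad\nabla f(x_t)=-h_t.$$

This is well defined by (17). Integrating along the shorter arc and using the bi-Lipschitz bound gives

$$
\|h_t-h_s\|\le C\|x_t-x_s\|,\qquad|f(x_t)-f(x_s)+h_s^\top(x_t-x_s)|\le C\|x_t-x_s\|^2.
$$

These are the hypotheses of the $C^{1,1}$ Whitney extension theorem [25, Chapter VI]. It provides a function with Lipschitz gradient and the prescribed values and gradients. Multiply it by a smooth cutoff equal to one near the curve. With history $g=-h$, the curve is a trajectory of (2).

**Non-stationarity.** In the sign case,

$$G(\lambda x_t,u_t)\ge(1-\|\lambda x_t\|_\infty)\|u_t\|_1$$

is bounded away from zero. In the Huber case, coordinates 3 and 4 contribute the positive constant $\frac12\delta^2\omega^2/(\lambda^2+\omega^2)$ to $G$.

If every $x_t$ were stationary, then $\lambda X^1_t\in\partial\ell(h^1_t)$ for all $t$. This would imply

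$$W_\ell(h^1)=-\langle\dot h^1X^1\rangle=-\frac1\lambda\Bigl\langle\frac d{dt}\ell(h^1)\Bigr\rangle=0,$$

a contradiction. $\square$

### B.8 Proof of Proposition 3.4

Rescaling time and space reduces to $\lambda=1$ and preserves $\varepsilon\gamma$. Write $x=(x^1,x^2,x^3)$ and $z=1-x^3$. For a constant $c$ chosen below, let

$$f(x)=(1-x^1)(c+x^2)+z+\tfrac1{10}\,x^2z^3\sin\log|z|.$$

Here $x^1,x^2,x^3$ are coordinates and $z^3$ is a power. With the last term set to zero at $z=0$, the function is $C^2$. We construct a solution $x_t=(1,X_t,1-e^{-t})$.

Along such a curve, $-\partial_2f=\frac1{10}e^{-3t}\sin t$. Put $\zeta=-3+i$ and choose $m^2_t=\frac1{10}\operatorname{Im}\bigl[\frac{\gamma}{\gamma+\zeta}e^{\zeta t}\bigr]$. Then

$$u^2_t=\frac1{10}\operatorname{Im}\Bigl[\frac{1+\varepsilon\zeta}{1+\zeta/\gamma}\,e^{\zeta t}\Bigr].$$

This is a nonzero damped sinusoid, so its sign is a periodic square wave. Let $X$ be the periodic solution of $\dot X=\operatorname{sign}(u^2)-X$. Then $|X|<1$, and its minimum $-A$ is attained only at isolated times.

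Next, $-\partial_3f\ge1-\frac4{10}>0$. If $m^3_0>0$, then $u^3>0$, which gives $x^3_t=1-e^{-t}$.

Finally, $-\partial_1f=c+X$. Taking the periodic solution for $m^1$ gives $u^1=c+\rho*X$. Since $\varepsilon\gamma<1$, the probability measure $\rho$ has a positive density on $(0,\infty)$, so $\min(\rho*X)>-A$. Choose

$$-\min(\rho*X)<c<A.$$

Then $u^1>0$, which is consistent with $x^1\equiv1$. At the accumulation point $(1,-A,1)$, we have $-\partial_1f=c-A<0$. Stationarity on the face $x^1=1$ requires $-\partial_1f\ge0$, so this point is not stationary. $\square$

### B.9 Discrete Time Analysis

We prove Theorem 4.1. Let $\rho$ be the admissible kernel (3) with $\varepsilon\gamma=\theta$, and let $q$ be its monotone measure.

**Boundedness.** The $v_n$ are bounded and eventually $\lambda\eta_n\le1$, so $x_n$ is bounded. Put $e_n=\sum_{j\ge n}\eta_j\xi_j\to0$ and $\bar m_n=m_n-\gamma e_n$. Then

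$$\bar m_{n+1}=\bar m_n-\gamma\eta_n\bigl(\bar m_n+\nabla f(x_n)+\gamma e_n\bigr).$$

Thus $\bar m_n$ is bounded, and

$$u_n=(1-\theta)\bar m_n-\theta\nabla f(x_n)+o(1).$$

It follows that $\mathcal K^*(v_n)=v_n^\top u_n-\mathcal K(u_n)$ is bounded. So is the sequence defined by $k_0=0$ and $k_{n+1}=k_n+\lambda\eta_n(\mathcal K^*(v_n)-k_n)$.

Interpolate $(x_n,\bar m_n,k_n)$ linearly at the times $\sum_{j<n}\eta_j$, and extend it as a constant to negative times. Interpolate $v_n$ as a step function. Set $U_t=(1-\theta)\bar m_t-\theta\nabla f(x_t)$ and

$$
\bar H_t=f(x_t)+\frac{k_t}\lambda+\int\bigl[k_t+\mathcal K(U_{t-s})-\lambda x_t^\top U_{t-s}\bigr]\,q(ds).
$$

This function is bounded and uniformly continuous.

**Limits of shifts.** Every sequence $t_j\to\infty$ has a subsequence along which the shifts of $(x,\bar m,k)$ converge locally uniformly on $\mathbb R$, and the shifts of $v$ converge weak-star. Denote the limits by $(x,m,k,v)$, and let $u=(1-\theta)m-\theta\nabla f(x)$.

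The subgradient inequality is linear in $v$, so it passes to the limit and gives $v\in\partial\mathcal K(u)$ almost everywhere. The identity $\mathcal K^*(v_n)=v_n^\top u_n-\mathcal K(u_n)$ also passes to the limit. Hence

$$\dot x=v-\lambda x,\qquad\dot m=-\gamma(m+\nabla f(x)),\qquad\dot k=\lambda(\mathcal K^*(v)-k).$$

These solutions are bounded on all of $\mathbb R$. Therefore $u=-\rho*\nabla f(x)$, and $\lambda x$ and $k$ are the exponential averages of $v$ and $\mathcal K^*(v)$. The shifts of $\bar H$ converge locally uniformly to the functional $H$ of (7). The computation in Appendix B.2, with $y=\lambda x$, gives

$$H_t-H_s\le-a\int_s^t\Gamma_\tau(u_\tau)\,d\tau\qquad(s\le t).$$

Suppose $H$ is constant on $(-\infty,0]$. By continuity, $\Gamma_t(u_t)=0$ there. By (6) and Lemma B.1, $x$ is constant on this half-line and its value is stationary. Then $u$ is constant there too, and $\Gamma_0(u_0)=0$ gives $k_0=\mathcal K^*(\lambda x_0)$. We have shown that

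$$H\text{ constant on }(-\infty,0]\quad\Longrightarrow\quad x_0\text{ is stationary and }H_0=F(x_0). \tag{18}$$

**Convergence.** Suppose $\bar H$ does not converge. Since $Q(f)$ is countable, we can choose

$$\liminf\bar H<l'<l<\limsup\bar H$$

such that $l$ is not the value of $F$ at any stationary point. There are times $s_j<t_j$, with $s_j\to\infty$, such that $\bar H_{s_j}=l'$, $\bar H_{t_j}=l$, and $\bar H\le l$ on $[s_j,t_j]$. Take a limit of shifts along $t_j$.

If $t_j-s_j$ has a finite subsequential limit $T$, then $H_{-T}=l'<l=H_0$, which contradicts monotonicity. Otherwise $H\le l=H_0$ on $(-\infty,0]$. Monotonicity then makes $H$ constant there, and (18) contradicts the choice of $l$.

Thus $\bar H$ converges, and every limit $H$ is constant. By (18), all accumulation points of the interpolated curve are stationary. They form a connected subset of the countable set $Q(f)$, so there is exactly one. $\square$
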